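# The best uniform spectral approximation by mapped tensor-product splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet eigenvalue problem for a second order elliptic operator with continuous coefficients on the $d$-dimensional cube. It is discretized by the single-patch isogeometric Galerkin method, with maximally smooth splines of degree $\eta$ on uniform knots and a $C^1$ geometry map independent of the mesh size. For $d=1$, Bianchi observed that a suitable map and an increasing degree drive the maximum relative error over the whole ordered spectrum to zero.

We determine the exact limit of this strategy in every dimension. Let $\mathscr E_\eta$ be the asymptotic maximum relative error, minimized over all maps and mesh proportions. We prove that $\mathscr E_\eta\to\Gamma-1$, where $\Gamma$ is determined by the least Lipschitz constant of a diffeomorphism onto a box with the $\ell^1$ metric. For $d\ge2$ the error has a positive lower bound depending only on $d$, equal to $\pi/2-1$ in the plane. For $d=2$ we compute $\Gamma$ from the lengths of the shortest closed billiard curves of the operator. Finally, for the Laplacian on a rhombus other than the square, $1+\mathscr E_\eta=\Gamma\,(1-\frac{\log\eta}{2\eta}+O(\frac1\eta))$, so that the best degree is finite.

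## 1. Introduction

Our model problem is the $d$-dimensional analogue of the regular Sturm–Liouville problem,

$$
\begin{cases}-\operatorname{div}(P(x)\nabla u)=\lambda\, w(x)\,u&\text{in }Q=[0,1]^d,\\ u=0&\text{on }\partial Q.\end{cases}\tag{1.1}
$$

A Galerkin method with $N$ unknowns returns $N$ eigenvalues $\lambda_k^{(n)}$, where $n$ is the mesh fineness parameter. Classical error estimates concern the indices $k\ll N$. In wave propagation and structural dynamics all the discrete modes matter [14], and one would like $\lambda_k^{(n)}/\lambda_k$ to be close to $1$ for every $k\le N$.

The theory of Generalized Locally Toeplitz (GLT) sequences describes the discrete spectrum through a spectral symbol [10, 11]. Bianchi [4] used the symbol to obtain a necessary condition for a uniform relative approximation. For $d=1$ he gave numerical evidence that the error tends to zero when the grid is induced by the Liouville transformation and the order increases. He also proposed schemes of mesh-dependent order. The symbol formula for the error is developed further in [5], also in several variables. These works evaluate the error of a given scheme on a given grid. The effect of the reparametrization on the one-dimensional spectrum is studied in [15].

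There is no Liouville transformation for $d\ge2$. We ask what replaces it in isogeometric analysis (IgA), and how small the error can be made. Let $\mathscr E_\eta$ be the infimum, over all grids, of the asymptotic maximum relative error of IgA of degree $\eta$ (Definition 3.1.1). A grid consists of a geometry map and of the proportions between the numbers of elements in the $d$ directions, both independent of $n$. We prove three results.

First, in every dimension (Theorem 5.1.2),

$$
\lim_{\eta\to\infty}\mathscr E_\eta=\Gamma-1,\qquad \mathscr E_\eta\ge\gamma_d-1\quad\text{for every }\eta,\qquad \gamma_d:=\frac d4\,v_d^{2/d}.
$$

Here $v_d$ is the volume of the unit ball, and $\Gamma$ is the geometric invariant (2.3) of the metric $wP^{-1}$. We have $\gamma_1=1$, $\gamma_2=\pi/2$, $\gamma_3\approx1.949$, and $\gamma_d>1$ for all $d\ge2$. No outlier is discarded in the upper bound.

Second, for $d=2$ (Theorem 5.2.1),

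$$
\Gamma=4\pi V\sup_{z_1,z_2\in\mathbb N}\frac{z_1z_2}{\ell(z_1,z_2)^2}.
$$

Here $V$ is the area of $Q$, and $\ell(z_1,z_2)$ is the least length of a closed billiard curve making $z_i$ round trips between the sides $x_i=0$ and $x_i=1$. Both are measured in the metric $wP^{-1}$.

Third, raising the degree can be harmful (Theorem 5.3.1). For the Laplacian on a rhombus with acute angle $\vartheta$,

$$
1+\mathscr E_\eta=\frac\pi2\cot\frac\vartheta2\,\Big(1-\frac{\log\eta}{2\eta}+O\Big(\frac1\eta\Big)\Big).
$$

Thus the limit is approached from below, and $\mathscr E_\eta$ is minimal at a finite degree.

As in [4, 5], both spectra are listed in nondecreasing order. For the Laplacian on a box one can instead pair the eigenvalues by multi-index, and for that pairing accurate approximations are known [8, 16]. For the identity map on a cube, the number $\gamma_d$ only expresses the elementary mismatch between a cube and a ball of frequencies. Our contribution is the optimization over all maps, for arbitrary coefficients.

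Several tools are borrowed. Outliers have been suppressed by a change of parametrization in [6] and by larger boundary elements in [1]. The duality between closed curves and Lipschitz functions goes back to Federer [9]. Its approximation by $p$-harmonic functions on closed manifolds is taken from Daskalopoulos and Uhlenbeck [7]. Our injectivity argument is a periodic version of one by Alessandrini and Sigalotti [3]; see [2] for the linear periodic case.

The remaining sections are as follows.

- Section 2 introduces the geometric quantities attached to (1.1).
- Section 3 describes the discretization and its symbol. Three technical lemmas are proved in Appendix A.
- Section 4 computes $\Gamma$ for two families of operators.
- Section 5 contains the main theorems and their proofs.

### 1.1. About the notations

We write $\mathbb N=\{1,2,\dots\}$. For $\nu\in\mathbb N^d$ we put $D_\nu=\operatorname{diag}(\nu_1,\dots,\nu_d)$ and $\bar\nu=(\nu_1\cdots\nu_d)^{1/d}$. The letter $\sigma$ denotes a vector in $\{-1,1\}^d$. For functions, $\|\cdot\|$ is the norm of $L^2(Q)$; for matrices, it is the spectral norm. Measures of subsets of $[-\pi,\pi]^d$ and $Q\times[-\pi,\pi]^d$ are normalized to total mass one. Positive constants are denoted by $c$ and may change from line to line.

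## 2. The model equation

We assume that $P$ and $w$ are continuous on $Q$, that $P(x)$ is symmetric positive definite, and that $w>0$. By a change of variables, this includes the Laplacian on any $C^1$-diffeomorphic image of $Q$. Define a Riemannian metric, its dual norm and its volume by

$$
G=wP^{-1},\qquad |\xi|_*=(\xi^TG^{-1}\xi)^{1/2},\qquad V=\int_Q\sqrt{\det G}\,dx .
$$

The eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ of (1.1) satisfy Weyl's law

$$
\lambda_k\sim4\pi^2\Big(\frac{k}{v_dV}\Big)^{2/d}.\tag{2.1}
$$

For a Lipschitz map $F:Q\to\mathbb R^d$, set

$$
\operatorname{Lip}(F)=\operatorname*{ess\,sup}_{x\in Q}\ \max_\sigma\Big|\sum_{i=1}^d\sigma_i\nabla F_i(x)\Big|_* .\tag{2.2}
$$

This is the Lipschitz constant of $F$ from $(Q,G)$ to $\mathbb R^d$ with the $\ell^1$ norm.

**Definition 2.0.1 (Grid).** A *grid* is a pair $(\tau,\nu)$, where $\nu\in\mathbb N^d$ and $\tau$ is a $C^1$-diffeomorphism of $Q$ mapping each face onto itself. Its *index map* is $F=D_\nu\tau^{-1}:Q\to\prod_i[0,\nu_i]$. We set

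$$
\Gamma(\tau,\nu)=\frac{(v_dV)^{2/d}}{4}\,\frac{\operatorname{Lip}(F)^2}{\bar\nu^2},\qquad \Gamma=\inf_{(\tau,\nu)}\Gamma(\tau,\nu).\tag{2.3}
$$

For $d=1$ we have $\Gamma=1$. The infimum is attained when $F$ is a multiple of the Liouville variable $\int_0^x\sqrt{w/P}$.

**Definition 2.0.2 (Closed billiard curves).** Let $d=2$, and let $\varpi:\mathbb R^2\to Q$ be the folding map, $\varpi(x)_i=\min_{j\in\mathbb Z}|x_i-2j|$. For $x,x'\in\mathbb R^2$, let $\operatorname{dist}(x,x')$ be the infimum of the $G$-lengths of $\varpi\circ\gamma$ over all Lipschitz paths $\gamma$ from $x$ to $x'$. If $x'=x+2z$ with $z\in\mathbb Z^2$, we call $\varpi\circ\gamma$ a *closed billiard curve of type $z$*. We put

$$
\ell(z)=\inf_{x\in\mathbb R^2}\operatorname{dist}(x,x+2z).
$$

These curves may glide along the boundary or pass through a corner. The distance is comparable to the Euclidean one. It is invariant under translations by $2\mathbb Z^2$ and under the two coordinate reflections. For the Laplacian on the unit square, $\ell(z)=2|z|$.

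## 3. Isogeometric discretization and spectral symbol

### 3.1. Discretization by B-splines of degree $\eta$ and smoothness $C^{\eta-1}$

Fix a grid $(\tau,\nu)$ and $\eta\ge1$. Let $\mathcal S_n$ be the space of tensor-product splines of degree $\eta$ and class $C^{\eta-1}$ that have $\nu_in$ equal elements in direction $i$ and vanish on $\partial Q$. Its dimension is $N=\prod_i(\nu_in+\eta-2)$. Let $\lambda_1^{(n)}\le\dots\le\lambda_N^{(n)}$ be the Galerkin eigenvalues of (1.1) in $\{s\circ\tau^{-1}:s\in\mathcal S_n\}$. By the min-max principle, $\lambda_k^{(n)}\ge\lambda_k$.

**Definition 3.1.1 (Maximum relative error).**

$$
\mathscr E_\eta(\tau,\nu)=\limsup_{n\to\infty}\ \max_{1\le k\le N}\Big|\frac{\lambda_k^{(n)}}{\lambda_k}-1\Big|,\qquad \mathscr E_\eta=\inf_{(\tau,\nu)}\mathscr E_\eta(\tau,\nu).
$$

Put $\nabla_n=(nD_\nu)^{-1}\nabla$ and

$$
m(y)=w(\tau(y))\,|\det D\tau(y)|,\qquad A_{ij}(y)=(\nabla F_i^TG^{-1}\nabla F_j)(\tau(y)).
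$$

The numbers $n^{-2}\lambda_k^{(n)}$ are the min-max values on $\mathcal S_n$ of

$$
\mathcal R_n(s)=\frac{\int_Qm\,\nabla_ns^TA\,\nabla_ns\,dy}{\int_Qm\,s^2\,dy}.
$$

With $Z=4\pi^2\bar\nu^2(v_dV)^{-2/d}$, the definitions give

$$
\operatorname{Lip}(F)^2=\max_{y,\sigma}\sigma^TA(y)\sigma,\qquad V=\bar\nu^d\int_Q\frac{dy}{\sqrt{\det A}},\qquad \Gamma(\tau,\nu)=\frac{\pi^2\operatorname{Lip}(F)^2}{Z}.\tag{3.1}
$$

By (2.1),

$$
n^{-2}\lambda_{k(n)}\to Z\alpha^{2/d}\qquad\text{whenever }k(n)/N\to\alpha\in[0,1].\tag{3.2}
$$

### 3.2. The spectral symbol and its monotone rearrangement

For $0<|\theta|\le\pi$, let $X_\theta$ be a random variable taking the value $\theta+2\pi j$, $j\in\mathbb Z$, with probability proportional to $(\theta+2\pi j)^{-2\eta-2}$. Let $X_0=0$, and set

$$
f_\eta(\theta)=\mathbb E X_\theta^2,\qquad g_\eta(\theta)=\mathbb E X_\theta .
$$

Both functions are continuous. Moreover $f_\eta$ is even, $g_\eta$ is odd, $g_\eta(\pi)=0$ and $g_\eta^2\le f_\eta$. The function $f_\eta$ is the one-dimensional IgA symbol of [4, 8].

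For $\theta\in[-\pi,\pi]^d$, let $H(\theta)$ be the positive semidefinite matrix with entries $H_{ii}=f_\eta(\theta_i)$ and $H_{ij}=g_\eta(\theta_i)g_\eta(\theta_j)$ for $i\ne j$. Define

$$
\omega(y,\theta)=\operatorname{tr}\big(A(y)H(\theta)\big).
$$

Let $\phi(t)$ be the measure of $\{\omega\le t\}$. The monotone rearrangement of $\omega$ is $\tilde\omega(\alpha)=\inf\{t:\phi(t)\ge\alpha\}$ for $0<\alpha\le1$. In particular $\tilde\omega(1)=\max\omega$.

**Theorem 3.2.1** ([10, Chapter 7]). *For a fixed grid and a fixed degree, the numbers $n^{-2}\lambda_k^{(n)}$ have spectral symbol $\omega$. That is, at every continuity point $t$ of $\phi$,*

$$
\lim_{n\to\infty}\frac1N\,\#\{k:\lambda_k^{(n)}\le tn^2\}=\phi(t).
$$

In [10] the entries of $H$ appear as quotients of trigonometric polynomials. The form above follows by Poisson summation, since the cardinal B-spline $B$ of degree $\eta$ satisfies

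$$
|\hat B(\xi)|^2=\Big(\frac{2\sin(\xi/2)}{\xi}\Big)^{2\eta+2}.\tag{3.3}
$$

Throughout the paper,

$$
\kappa_\eta=\Big(1-\frac{\log\eta}{4\eta}\Big)^2 .
$$

**Lemma 3.2.2.** *There are an absolute constant $c$ and, for each $\beta>0$, a constant $c_\beta$ such that for all $\eta\ge1$:*

1. *$\theta^2\le f_\eta(\theta)\le(1+c/\eta)\theta^2$ on $[-\pi,\pi]$;*
2. *$\max g_\eta^2\ge\pi^2(\kappa_\eta-c/\eta)$;*
3. *$\max(f_\eta+\beta g_\eta^2)\le(1+\beta)\pi^2(\kappa_\eta+c_\beta/\eta)$.*

*Proof.* See Appendix A. ∎

**Lemma 3.2.3.** *For every grid, with an absolute constant $c$:*

1. *$\omega(y,\theta)\le(1+c/\eta)\operatorname{Lip}(F)^2\,|\theta|_\infty^2$;*
2. *$\max\omega\ge(\kappa_\eta-c/\eta)\,\Gamma(\tau,\nu)\,Z$;*
3. *$\max\omega\ge\gamma_dZ$ and $\Gamma(\tau,\nu)\ge\gamma_d$;*
4. *$\operatorname{tr}(DA(y)DH(\theta))\le\max\omega$ for every diagonal matrix $D$ with entries in $[0,1]$.*

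*Proof.* (1) Let $\theta\ne0$ and $r^2=\max_if_\eta(\theta_i)$. Choose independent random signs $\sigma_i$ with means $g_\eta(\theta_i)/r$. The matrix $r^2\,\mathbb E\,\sigma\sigma^T-H(\theta)$ is diagonal and nonnegative. Hence $\omega\le r^2\,\mathbb E\,\sigma^TA\sigma\le r^2\operatorname{Lip}(F)^2$, and Lemma 3.2.2(1) applies.

(2) Let $\theta_*$ maximize $g_\eta^2$. Since $f_\eta\ge g_\eta^2$, we have $\omega(y,\theta_*\sigma)\ge g_\eta(\theta_*)^2\,\sigma^TA(y)\sigma$. Now use (3.1) and Lemma 3.2.2(2).

(3) By (3.1), some $y$ satisfies $\det A(y)\ge\bar\nu^{2d}V^{-2}$. At this point

$$
\operatorname{tr}A(y)\ge d\,\bar\nu^2V^{-2/d}=\gamma_dZ/\pi^2 .
$$

The first claim follows from $\omega(y,(\pi,\dots,\pi))=f_\eta(\pi)\operatorname{tr}A(y)$. The second follows because the average of $\sigma^TA\sigma$ over all $\sigma$ is $\operatorname{tr}A$.

(4) Choose independent signs $\sigma_i$ with means $D_{ii}$. The matrix $\mathbb E\,H(\sigma_1\theta_1,\dots,\sigma_d\theta_d)-DH(\theta)D$ is diagonal and nonnegative. Multiply it by $A(y)$ and take the trace. ∎

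### 3.3. The two ends of the spectrum

Theorem 3.2.1 gives no upper bound for the relative error of the first or the last $o(N)$ eigenvalues. The next two lemmas do so. In both, the grid and the degree are fixed.

**Lemma 3.3.1.** *If $k(n)/N\to0$, then $\lambda_{k(n)}^{(n)}/\lambda_{k(n)}\to1$.*

For $y\in Q$, let $\Pi_y$ be the diagonal projection that annihilates the coordinates $i$ with $y_i\in\{0,1\}$.

**Lemma 3.3.2.** *There is a constant $c_{\eta,d}$, depending only on $\eta$ and $d$, such that*

$$
\limsup_{n\to\infty}n^{-2}\lambda_N^{(n)}\le\max\omega+c_{\eta,d}\sup_{y\in\partial Q}\|A(y)-\Pi_yA(y)\Pi_y\| .
$$

Both lemmas are proved in Appendix A.

## 4. Application to two model operators

By Theorem 5.1.2 below, $\Gamma-1$ is the limit of the best error as the degree increases. We first compute $\Gamma$ in two cases, directly from its definition.

### 4.1. Constant coefficients and the rhombus

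Let $d\ge2$, $0\le b<1$ and $\mathbf 1=(1,\dots,1)^T$. Take

$$
w=1,\qquad P=(1-b)I+b\,\mathbf 1\mathbf 1^T,\qquad \beta=(d-1)b .\tag{4.1}
$$

The eigenvalues of $P$ are $1+\beta$, with eigenvector $\mathbf 1$, and $1-b$, with multiplicity $d-1$. The segment from $0$ to $\mathbf 1$ therefore has $G$-length $\sqrt{d/(1+\beta)}$.

Every index map sends the endpoints of this segment to points at $\ell^1$ distance $\sum_i\nu_i\ge d\bar\nu$. Thus $\operatorname{Lip}(F)^2\ge d(1+\beta)\bar\nu^2$. Equality holds for $\tau=\mathrm{id}$ and $\nu=\mathbf 1$. Since $V=(\det P)^{-1/2}$,

$$
\Gamma=\Gamma(\mathrm{id},\mathbf 1)=\gamma_d\Big(\frac{1+\beta}{1-b}\Big)^{(d-1)/d}.\tag{4.2}
$$

So $\Gamma$ takes every value in $[\gamma_d,\infty)$, already for constant coefficients. For $d=2$ and $b=\cos\vartheta$, the problem is equivalent to the Laplacian on a rhombus with angle $\vartheta$, and $\Gamma=\frac\pi2\cot\frac\vartheta2$.

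### 4.2. The annular sector

Consider the Laplacian on $r_1\le r\le r_2$, $0\le\vartheta\le\Theta$, with $r_1>0$. Here $G=dr^2+r^2d\vartheta^2$. We claim that

$$
\Gamma=\frac{\pi(r_2^2-r_1^2)}{8\max_{0<a\le r_1}aJ(a)},\qquad J(a)=\int_{r_1}^{r_2}\sqrt{1-a^2/r^2}\,dr .\tag{4.3}
$$

Rescale an index map so that $\operatorname{Lip}(F)=1$, and write the sides of its image as $h$ and $a\Theta$. Let $\bar F_1(r)$ be the mean of $F_1$ over $\vartheta$. Adding the squares of the inequalities $|\nabla F_1\pm\nabla F_2|_*\le1$ gives

$$
(\partial_rF_1)^2+r^{-2}(\partial_\vartheta F_2)^2\le1 .
$$

By Jensen's inequality, $\bar F_1'(r)^2+a^2/r^2\le1$. Hence $a\le r_1$ and $h\le J(a)$.

Conversely, for $a<r_1$ the diffeomorphism

$$
F(r,\vartheta)=\Big(\int_{r_1}^r\sqrt{1-a^2/t^2}\,dt,\ a\vartheta\Big)
$$

has $\operatorname{Lip}(F)=1$ and $h=J(a)$. The ratio of its sides can be made rational at an arbitrarily small cost. This proves (4.3).

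For $r_2=2r_1$, formula (4.3) gives $\Gamma\approx1.705$. The best grid that is uniform in $r$ and $\vartheta$ gives $3\pi/4\approx2.356$.

## 5. Theoretical results

### 5.1. The best error in any dimension

For a grid $(\tau,\nu)$, put

$$
S_\eta(\tau,\nu)=\sup_{0<\alpha\le1}\frac{\tilde\omega(\alpha)}{Z\alpha^{2/d}} .
$$

Part (1) of the next proposition is the necessary condition of [4, 5]. Part (2) shows that the outliers cost nothing once the grid may be chosen.

**Proposition 5.1.1.** *For every grid and every $\eta\ge1$:*

1. *$1+\mathscr E_\eta(\tau,\nu)\ge S_\eta(\tau,\nu)$, even if $o(N)$ indices are omitted from the maximum in Definition 3.1.1;*
2. *$1+\mathscr E_\eta\le S_\eta(\tau,\nu)$.*

*In particular, $1+\mathscr E_\eta=\inf_{(\tau,\nu)}S_\eta(\tau,\nu)$.*

*Proof.* (1) Let $0<t<\tilde\omega(\alpha)$ be a continuity point of $\phi$. Then $\phi(t)<\alpha$. By Theorem 3.2.1, a positive fraction of the indices $k\le\alpha N$ satisfy $\lambda_k^{(n)}>tn^2$. By (3.2), these indices have $\lambda_k^{(n)}/\lambda_k\ge t/(Z\alpha^{2/d})-o(1)$. Let $t\uparrow\tilde\omega(\alpha)$ and take the supremum over $\alpha$.

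(2) Write $S=S_\eta(\tau,\nu)$. By Lemma 3.2.3, $S$ is finite and $Z\le\max\omega\le SZ$. Constants in this proof may depend on the operator, the given grid and $\eta$, but not on the small parameter $\delta>0$.

Choose a smooth increasing diffeomorphism $\psi$ of $[0,1]$ such that

$$
\psi'\ge1-\delta,\qquad \psi'=1-\delta\ \text{ on }[\delta,1-\delta],\qquad \psi'(0),\ \psi'(1)\ge1/\delta .
$$

Put $\Psi(y)=(\psi(y_1),\dots,\psi(y_d))$, and discretize on the grid $(\tau\circ\Psi,\nu)$. The constant $Z$ is unchanged, while $A$ becomes

$$
A^\delta(y)=D(y)A(\Psi(y))D(y),\qquad D(y)=\operatorname{diag}\big(1/\psi'(y_i)\big).
$$

Let $\omega^\delta$ and $\phi^\delta$ be the new symbol and its distribution function.

*The largest eigenvalue.* Lemma 3.2.3(4) gives $\max\omega^\delta\le(1-\delta)^{-2}\max\omega$. If $y_i\in\{0,1\}$, then row $i$ and column $i$ of $A^\delta(y)$ are $O(\delta)$. By Lemma 3.3.2,

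$$
\limsup_{n\to\infty}n^{-2}\lambda_N^{(n)}\le(1+c\delta)SZ .\tag{5.1}
$$

*The bulk.* On $Q_\delta=[\delta,1-\delta]^d$ the map $\Psi$ decreases volumes, and $\omega^\delta(y,\theta)=(1-\delta)^{-2}\omega(\Psi(y),\theta)$. The set $Q\setminus\Psi(Q_\delta)$ has measure at most $3d\delta$. Also, $\omega\ge c\operatorname{tr}H\ge c|\theta|^2$, so every section $\{\theta:\omega(y,\theta)\le t\}$ has measure at most $ct^{d/2}$. Therefore

$$
\phi^\delta\big((1-\delta)^{-2}t\big)\ge\phi(t)-c\,\delta\,t^{d/2}.
$$

The definition of $S$ gives $\phi(SZ\alpha^{2/d})\ge\alpha$. Hence there is a constant $c_1$ such that

$$
\phi^\delta\big((1-\delta)^{-2}SZ\alpha^{2/d}\big)\ge(1-c_1\delta)\,\alpha\qquad(0<\alpha\le1).\tag{5.2}
$$

*Conclusion.* Let $k(n)$ maximize $\lambda_k^{(n)}/\lambda_k$. Pass to a subsequence which realizes the upper limit and along which $k(n)/N\to\alpha\in[0,1]$.

- If $\alpha=0$, the ratio tends to $1\le S$ by Lemma 3.3.1.
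- If $0<\alpha<1-c_1\delta$, then (5.2), Theorem 3.2.1 and (3.2) bound its limit by $(1-\delta)^{-2}(1-c_1\delta)^{-2/d}S$.
- If $\alpha\ge1-c_1\delta$, then (5.1) and (3.2) bound its limit by $(1+c\delta)(1-c_1\delta)^{-2/d}S$.

Thus $1+\mathscr E_\eta(\tau\circ\Psi,\nu)\le(1+c\delta)S$. Let $\delta\to0$. ∎

**Theorem 5.1.2.** *There is an absolute constant $c$ such that, for every operator as in Section 2 and every $\eta\ge1$,*

$$
\max\Big\{\gamma_d,\ \Big(\kappa_\eta-\frac c\eta\Big)\Gamma\Big\}\ \le\ 1+\mathscr E_\eta\ \le\ \Big(1+\frac c\eta\Big)\Gamma .\tag{5.3}
$$

*In particular $\mathscr E_\eta\to\Gamma-1$. The lower bound persists if $o(N)$ eigenvalues are discarded.*

*Moreover, if the grid is fixed and the degree $\eta_n$ depends on $n$, with $\eta_n\to\infty$ and $\eta_n=o(n)$, then*

$$
\liminf_{n\to\infty}\lambda_N^{(n)}/\lambda_N\ge\Gamma .\tag{5.4}
$$

*Proof.* Since $S_\eta(\tau,\nu)\ge\max\omega/Z$, the lower bound follows from Proposition 5.1.1(1) and Lemma 3.2.3(2), (3).

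The set $\{|\theta|_\infty\le\pi\alpha^{1/d}\}$ has measure $\alpha$. By Lemma 3.2.3(1),

$$
\tilde\omega(\alpha)\le(1+c/\eta)\,\pi^2\operatorname{Lip}(F)^2\alpha^{2/d}.
$$

Hence $S_\eta(\tau,\nu)\le(1+c/\eta)\Gamma(\tau,\nu)$, and Proposition 5.1.1(2) gives the upper bound.

To prove (5.4), fix $\sigma$, numbers $0<t<t'<1$, and a nonzero real function $\chi\in C_c^\infty((0,1)^d)$. Put

$$
u_n(y)=\chi(y)\exp\Big(\mathrm i\pi tn\sum_i\sigma_i\nu_iy_i\Big).
$$

The sine coefficient of $u_n$ with multi-index $k$ is $O((1+|k-tn\nu|)^{-l})$ for every $l$. So the modes with $\max_ik_i/(\nu_in)>t'$ contribute $o(1)$ in $H^1$.

Apply estimate (A.2) of the Appendix to the remaining modes. Since $(t')^{\eta_n}\to0$, we obtain complex-valued splines $s_n$, with real and imaginary parts in $\mathcal S_n$, such that $\|u_n-s_n\|+\|\nabla_n(u_n-s_n)\|\to0$. Testing with $s_n$ gives

$$
\liminf_{n\to\infty}n^{-2}\lambda_N^{(n)}\ge\pi^2t^2\,\frac{\int_Qm\chi^2\,\sigma^TA\sigma}{\int_Qm\chi^2}.
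$$

The supremum of the right-hand side over $t,\chi,\sigma$ is $\pi^2\operatorname{Lip}(F)^2$. Since $\eta_n=o(n)$, we still have $\lambda_N\sim Zn^2$. Now (5.4) follows from (3.1). ∎

**Remark 1.** For $d=1$ the theorem gives $\mathscr E_\eta\le c/\eta$, with all eigenvalues included, in agreement with the experiments of [4]. For $d\ge2$, the case $b=0$ of (4.2) shows that $\gamma_d$ is the best lower bound that is independent of the operator and of the degree.

### 5.2. The billiard formula in dimension two

**Theorem 5.2.1.** *Let $d=2$. For every operator as in Section 2,*

$$
1+\lim_{\eta\to\infty}\mathscr E_\eta=\Gamma=4\pi V\sup_{z\in\mathbb N^2}\frac{z_1z_2}{\ell(z)^2}.
$$

Duality will give a Lipschitz map with nearly the right constant, satisfying

$$
F_i=0\ \text{ on }\{x_i=0\},\qquad F_i=\nu_i\ \text{ on }\{x_i=1\},\qquad i=1,2.\tag{5.5}
$$

This map may fold or collapse parts of $Q$. The main step is to replace it by a diffeomorphism with almost the same constant.

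We say that $u:\mathbb R^2\to\mathbb R$ has *slope* $\nu$ if $u(x+2z)=u(x)+2\nu\cdot z$ for all $z\in\mathbb Z^2$. Let $R(x_1,x_2)=(x_1,-x_2)$. For an odd function $u$ of slope $\nu$, put

$$
F[u]=\tfrac12\,(u+u\circ R,\ u-u\circ R).
$$

The component $F[u]_i$ is odd in $x_i$ and even in the other variable, and $F[u]-D_\nu x$ is $2\mathbb Z^2$-periodic. Consequently

$$
F[u]_i=j\nu_i\quad\text{on the line }\{x_i=j\},\qquad j\in\mathbb Z.\tag{5.6}
$$

The sum and the difference of the two components are $u$ and $u\circ R$.

We use two known results on the torus $\mathbb T=\mathbb R^2/2\mathbb Z^2$.

**(K1)** *Give $\mathbb T$ a smooth Riemannian metric, and let $u_0$ be a Lipschitz function of slope $\nu\in\mathbb Z^2\setminus\{0\}$. For $p>2$, let $u_p$ minimize $\int_{\mathbb T}|\nabla u|_*^p\,d\mathrm{vol}$ among the functions of slope $\nu$; it is unique up to a constant. Then $u_p$ is smooth and has no critical point, and*

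$$
\limsup_{p\to\infty}\ \max|\nabla u_p|_*\le\operatorname{ess\,sup}|\nabla u_0|_* .
$$

This is [7, Theorem 2.1 and Proposition 2.8] for a surface of Euler characteristic zero. The assertion on critical points rests on [3].

**(K2)** *Let $M$ be a smooth, periodic, symmetric positive definite matrix field. If $v$ has nonzero slope and $\operatorname{div}(M\nabla v)=0$ in $\mathbb R^2$, then $\nabla v$ never vanishes.*

Indeed, the zeros of $\nabla v$ are isolated and have negative index [13], while the indices sum to zero on $\mathbb T$ by the Poincaré–Hopf theorem.

**Proposition 5.2.2.** *Let $d=2$ and $\nu\in\mathbb N^2$, and let $F^0:Q\to\mathbb R^2$ be a Lipschitz map satisfying (5.5). For every $\varepsilon>0$ there is a smooth diffeomorphism $F:Q\to[0,\nu_1]\times[0,\nu_2]$ satisfying (5.5), with $\operatorname{Lip}(F)\le\operatorname{Lip}(F^0)+\varepsilon$.*

*Proof.* *Step 1: reduction to a smooth torus.* A uniformly small change of $G$ changes the Lipschitz constants of all maps by a factor close to $1$. Decreasing $G$ can only increase them. A smooth change of coordinates preserving each side leaves the statement unchanged. We may therefore make the following modifications, each of which increases $\operatorname{Lip}(F^0)$ arbitrarily little.

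First, approximate $G$ by a smooth metric. Replace $F_i^0$ by

$$
\min\Big\{\nu_i,\ \max\Big\{0,\ \frac{F_i^0-\delta\nu_i}{1-2\delta}\Big\}\Big\}.
$$

This multiplies $\operatorname{Lip}(F^0)$ by at most $(1-2\delta)^{-1}$, and it makes $F^0$ constant in a neighbourhood of each corner. Inside these neighbourhoods, decrease $G$ smoothly so that it is a constant multiple of $I$ near the corners. This leaves $\operatorname{Lip}(F^0)$ unchanged.

Next, we arrange that $G_{12}=0$ on $\partial Q$. The function $a(x_2)=-(G_{12}/G_{22})(0,x_2)$ vanishes near $0$ and $1$. Let $\chi$ be smooth and supported in $[0,\frac12)$, with $\chi(0)=0$, $\chi'(0)=1$ and $\sup|\chi|$ small. Then

$$
(x_1,x_2)\mapsto\big(x_1,\ x_2+a(x_2)\chi(x_1)\big)
$$

is a diffeomorphism of $Q$. It fixes the side $x_1=0$ pointwise and is the identity near the other three sides. On that side, the pulled-back metric has off-diagonal entry $G_{12}+aG_{22}=0$. Treat the other sides in the same way.

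Reflection across the sides now extends $G$ to a continuous metric on $\mathbb T$ that is invariant under both coordinate reflections. Convolution with a narrow radial kernel makes it smooth and preserves the invariance.

By (5.5), $F^0$ extends continuously to $\mathbb R^2$ so that $F_i^0$ is odd in $x_i$ and even in the other variable, and $F^0-D_\nu x$ is periodic. The function $u_0=F_1^0+F_2^0$ has slope $\nu$. On every reflected copy of $Q$ it is a copy of $\pm F_1^0\pm F_2^0$ plus a constant. Hence $|\nabla u_0|_*\le\operatorname{Lip}(F^0)$ almost everywhere.

*Step 2: the new map.* Apply (K1) with an even integer $p$ so large that $u=u_p$ satisfies $\max|\nabla u|_*\le\operatorname{Lip}(F^0)+\varepsilon$. Normalize $u(0)=0$. The function $-u(-x)$ is also a minimizer, so $u$ is odd.

Put $v=u\circ R$ and $F=F[u]$. Since $R$ is an isometry, $\operatorname{Lip}(F)\le\operatorname{Lip}(F^0)+\varepsilon$.

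*Step 3: the Jacobian does not vanish.* Let $\Phi(x,\xi)=|\xi|_*^p\sqrt{\det G(x)}$. This function is smooth and convex in $\xi$, and $\partial_\xi^2\Phi$ is positive definite for $\xi\ne0$. Both $u$ and $v$ solve the Euler–Lagrange equation

$$
\operatorname{div}\partial_\xi\Phi(x,\nabla\,\cdot\,)=0 .
$$

By homogeneity, so does $tv$ for every real $t$. Subtracting the equations for $u$ and $tv$ gives

$$
\operatorname{div}\big(M_t\nabla(u-tv)\big)=0,\qquad M_t=\int_0^1\partial_\xi^2\Phi\big(x,\ s\nabla u+(1-s)t\nabla v\big)\,ds .
$$

The field $M_t$ is smooth and periodic. It is positive definite because $\nabla u\neq0$. The slope of $u-tv$ is $((1-t)\nu_1,(1+t)\nu_2)$, which is never zero.

By (K2), $\nabla u\ne t\nabla v$ at every point and for every $t$. Since also $\nabla v\ne0$, the two gradients are linearly independent everywhere. Thus $\det DF\ne0$.

*Step 4: global injectivity.* The map $F$ is a local diffeomorphism of $\mathbb R^2$, and $F-D_\nu x$ is bounded. Hence $F$ is proper, so it is a covering map and therefore a diffeomorphism of $\mathbb R^2$.

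By (5.6), $F$ maps the line $\{x_i=j\}$ into the line $\{y_i=j\nu_i\}$. It does so surjectively, again because $F-D_\nu x$ is bounded. It follows that $F$ maps the strip $\{0\le x_i\le1\}$ onto the strip $\{0\le y_i\le\nu_i\}$ for $i=1,2$. Its restriction to $Q$ is the required diffeomorphism. ∎

*Proof of Theorem 5.2.1.* The first equality is part of Theorem 5.1.2. Put

$$
\Lambda=\sup_{z\in\mathbb N^2}\frac{4\sqrt{z_1z_2}}{\ell(z)} .
$$

By (2.3), we must show that the infimum of $\operatorname{Lip}(F)/\bar\nu$ over all index maps is $\Lambda$.

*Lower bound.* Along a closed billiard curve of type $z\in\mathbb N^2$, the component $F_i$ goes from $0$ to $\nu_i$ and back at least $z_i$ times. Comparing lengths gives

$$
\operatorname{Lip}(F)\,\ell(z)\ge2z_1\nu_1+2z_2\nu_2\ge4\bar\nu\sqrt{z_1z_2}.
$$

So $\operatorname{Lip}(F)/\bar\nu\ge\Lambda$. In particular, $\Lambda$ is finite.

*Upper bound.* The function $z\mapsto\operatorname{dist}(0,2z)$ is subadditive on $\mathbb Z^2$ and comparable to $|z|$. Therefore

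$$
|z|_{\rm st}=\lim_{j\to\infty}j^{-1}\operatorname{dist}(0,2jz)\le\operatorname{dist}(0,2z)
$$

extends to a norm on $\mathbb R^2$, the stable norm. It is invariant under sign changes of the coordinates.

By periodicity, $\operatorname{dist}(0,2z)-\ell(z)$ is bounded, so $|z|_{\rm st}=\lim_j\ell(jz)/j$. It follows that $4\sqrt{z_1z_2}\le\Lambda|z|_{\rm st}$ for $z\in\mathbb N^2$. By homogeneity and continuity, the same holds for all real $z_1,z_2>0$.

The convex sets

$$
\{z:\Lambda|z|_{\rm st}<4\}\qquad\text{and}\qquad\{z:z_1,z_2>0,\ z_1z_2\ge1\}
$$

are thus disjoint. Separate them by a line $2\mu\cdot z=4$. The first set gives $2\mu\cdot z\le\Lambda|z|_{\rm st}$ for all $z$. The second gives $\mu_1,\mu_2>0$ and $\mu_1\mu_2\ge1$.

By sign invariance, the inequality $2\mu\cdot z\le\Lambda|z|_{\rm st}$ persists when the positive numbers $\mu_i$ are slightly decreased. Decrease them to rational values and clear denominators. For any $\varepsilon>0$, this yields $\nu\in\mathbb N^2$ and $L>0$ with

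$$
2\nu\cdot z\le L|z|_{\rm st}\quad\text{for all }z,\qquad L/\bar\nu\le\Lambda+\varepsilon .
$$

Define

$$
u_0(x)=\inf_{z\in\mathbb Z^2}\big(2\nu\cdot z+L\operatorname{dist}(2z,x)\big).
$$

At $x=0$ every term is at least $2\nu\cdot z+L|z|_{\rm st}\ge0$. So $u_0$ is finite. It is $L$-Lipschitz for $\operatorname{dist}$ and has slope $\nu$. Its odd part $u$ has the same properties.

Hence $F^0=F[u]$ satisfies (5.5) and $\operatorname{Lip}(F^0)\le L$. Proposition 5.2.2 gives a diffeomorphism $F$ with $\operatorname{Lip}(F)/\bar\nu\le\Lambda+2\varepsilon$. It is the index map of the grid $(F^{-1}\circ D_\nu,\nu)$. ∎

### 5.3. Operators for which the best degree is finite

The next result shows that the term $\log\eta/(2\eta)$ in the lower bound (5.3) is sharp.

**Theorem 5.3.1.** *Let $d\ge2$ and $0<b<1$, and consider the operator (4.1), with $\Gamma$ given by (4.2). As $\eta\to\infty$,*

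$$
1+\mathscr E_\eta=\Gamma\Big(1-\frac{\log\eta}{2\eta}+O\Big(\frac1\eta\Big)\Big),
$$

*with an implied constant depending on $b$ and $d$. Consequently $\inf_\eta\mathscr E_\eta$ is attained at a finite degree and is strictly smaller than $\Gamma-1$.*

*Proof.* The lower bound is contained in (5.3). By Proposition 5.1.1, it remains to prove that $S_\eta(\mathrm{id},\mathbf 1)\le\Gamma(\kappa_\eta+c/\eta)$ for large $\eta$.

For this grid $\Gamma Z=d(1+\beta)\pi^2$, and the symbol is

$$
\omega(\theta)=\sum_if_\eta(\theta_i)+b\sum_{i\ne j}g_\eta(\theta_i)g_\eta(\theta_j)\le\sum_i\big(f_\eta+\beta g_\eta^2\big)(\theta_i).
$$

Lemma 3.2.2 gives

$$
\max\omega\le\Gamma Z\Big(\kappa_\eta+\frac c\eta\Big),\qquad \omega(\theta)\le\Big(1+\frac c\eta\Big)(1+\beta)|\theta|^2 .\tag{5.7}
$$

The first inequality gives the required bound on $\tilde\omega(\alpha)/(Z\alpha^{2/d})$ for $\alpha\ge1-1/\eta$.

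For $\alpha<1-1/\eta$, put $s=\eta^{-1/d}$ and

$$
K=\{\theta\in[-\pi,\pi]^d:\ |\theta|^2\le\pi^2(d-s)\}.
$$

At a point of $[-\pi,\pi]^d$ outside $K$, every coordinate satisfies $\theta_i^2>\pi^2(1-s)$, and hence $|\theta_i|>\pi(1-s)$. So $K$ has measure at least $1-s^d=1-1/\eta$.

Choose $t\in(0,1)$ with $t^d=\alpha/(1-1/\eta)$. The set $tK$ lies in $[-\pi,\pi]^d$ and has measure at least $\alpha$. The second inequality of (5.7), applied on $tK$, gives

$$
\frac{\tilde\omega(\alpha)}{Z\alpha^{2/d}}\le\Gamma\Big(1+\frac c\eta\Big)\Big(1-\frac{\eta^{-1/d}}d\Big).
$$

Since $d\ge2$, the right-hand side is at most $\Gamma\kappa_\eta$ for large $\eta$. This proves the expansion.

Finally, $\mathscr E_\eta$ converges to $\Gamma-1$ and has terms below its limit, so it attains its infimum. ∎

**Remark 2.** Combine this theorem with (5.4). For these operators, one fixed degree on one fixed grid has a strictly smaller asymptotic error than every scheme with $\eta_n\to\infty$ and $\eta_n=o(n)$ on any fixed grid.

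## 6. Conclusions

In one dimension, a suitable grid and a high degree make the isogeometric spectrum uniformly accurate. For a single tensor-product patch in dimension $d\ge2$, the same strategy leaves the error $\Gamma-1\ge\gamma_d-1>0$. In the plane, $\Gamma$ is given by the billiard formula. Nearly optimal grids come from pairs of $p$-harmonic functions with $p$ large, and these pairs take the place of the Liouville transformation.

The results concern maximally smooth splines and geometry maps independent of $n$. They do not cover multi-patch spaces, maps that vary with $n$, or finite difference schemes. We have no counterpart of the billiard formula for $d\ge3$, and we have not determined the optimal degree in Theorem 5.3.1.

## Appendix A. Proofs of Section 3

**Proof of Lemma 3.2.2.** Let $0<\theta\le\pi$, and put

$$
r=\frac{\theta}{2\pi-\theta}\le1,\qquad \rho_j=\Big(\frac\theta{\theta+2\pi j}\Big)^{2\eta+2},\qquad \rho=\rho_{-1}=r^{2\eta+2}.
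$$

For $j\ne0,-1$ we have $|\theta+2\pi j|\ge\max\{3\theta,1\}$. Hence

$$
\sum_{j\ne0,-1}\rho_j|\theta+2\pi j|^l\le c\,9^{-\eta}\theta^2,\qquad l=0,1,2 .
$$

Keeping the terms $j=0,-1$ explicitly, we obtain

$$
f_\eta(\theta)\le\theta^2\big(1+(1-r^2)r^{2\eta}+c\,9^{-\eta}\big),\qquad g_\eta(\theta)=\theta\,\frac{1-r^{2\eta+1}}{1+\rho}+O(9^{-\eta}).\tag{A.1}
$$

Since $(1-r^2)r^{2\eta}\le1/\eta$ and $|X_\theta|\ge\theta$, this proves (1).

It suffices to prove (2) and (3) for large $\eta$. Let $\theta_\eta=\pi\sqrt{\kappa_\eta}$, and write $\theta\in[\theta_\eta,\pi]$ as $\theta=\theta_\eta+t/\eta$. Uniformly on this interval,

$$
\rho=\exp\big(-(4\eta+4)\operatorname{artanh}(1-\theta/\pi)\big)=(1+o(1))\,\frac{e^{4t/\pi}}\eta .
$$

For $t=0$, (A.1) gives $g_\eta(\theta_\eta)=\theta_\eta+O(1/\eta)$. This proves (2).

For $\theta\le\theta_\eta$, assertion (3) follows from (1) and $g_\eta^2\le f_\eta$. For $\theta\ge\theta_\eta$ we have $\theta\ge2$, and $(1+\rho)^{-2}\le1-\rho/2$. So (A.1) gives $g_\eta^2\le\theta^2-2\rho+c\,9^{-\eta}$. Since $\theta^2\le\theta_\eta^2+2\pi t/\eta$,

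$$
f_\eta+\beta g_\eta^2\le(1+\beta)\theta_\eta^2+\frac{(1+\beta)(2\pi t+c)-\beta e^{4t/\pi}}{\eta}.
$$

The last numerator is bounded above for $t\ge0$, because $\beta>0$. ∎

**Proof of Lemma 3.3.1.** We first construct an approximation operator. For integers $1\le k<M$ and $\theta=\pi k/M$, replace $\sin(\pi ky)$ by

$$
\sum_{j\in\mathbb Z}\Big(\frac\theta{\theta+2\pi j}\Big)^{\eta+1}\sin\big(\pi(k+2jM)y\big).
$$

This function vanishes at $0$ and $1$. By Poisson summation, its derivative of order $\eta+1$ is a combination of point masses on $M^{-1}\mathbb Z$. It is therefore a spline of degree $\eta$ and class $C^{\eta-1}$.

The sines belonging to different pairs $(k,j)$ are orthogonal on $[0,1]$, and so are their derivatives. Moreover, uniformly in $\eta$,

$$
\sum_{j\ne0}\rho_j\big(1+(\theta+2\pi j)^2\big)\le c\,(k/M)^{2\eta+2}.
$$

Take tensor products, with $M=\nu_in$ in direction $i$. For a multi-index $k$, put $t_k=\max_ik_i/(\nu_in)$. We obtain a linear map $I_n$ into $\mathcal S_n$, defined on the sine polynomials $u$ whose coefficients $\hat u_k$ vanish for $t_k\ge1$. It satisfies

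$$
\|u-I_nu\|^2+\|\nabla_n(u-I_nu)\|^2\le c_d\sum_kt_k^{2\eta+2}|\hat u_k|^2,\tag{A.2}
$$

where $c_d$ depends only on $d$. Extend $I_n$ by zero on the modes with $t_k\ge1$. Then, for $u\in H^2\cap H_0^1$,

$$
\|u-I_nu\|+\|\nabla_n(u-I_nu)\|\le c\,n^{-2}\|\Delta u\| .\tag{A.3}
$$

Now write (1.1) in the variable $y=\tau^{-1}(x)$. Its coefficients are continuous. Replacing them by uniformly close smooth coefficients changes all exact and discrete eigenvalues by factors uniformly close to $1$. We may therefore assume that they are smooth.

Elliptic regularity on convex domains [12, Theorem 3.2.1.2] gives $\|u\|_{H^2}\le c\lambda_k\|u\|$ on the span $U_k$ of the first $k$ eigenfunctions. Take $k=k(n)$ and put $\varepsilon_n=\sqrt{\lambda_k}/n$. By (3.2), $\varepsilon_n\to0$. For $u\in U_k$, (A.3) gives

$$
\|u-I_nu\|\le c\,\varepsilon_n^2\|u\|,\qquad \|\nabla(u-I_nu)\|\le c\,\varepsilon_n\sqrt{\lambda_k}\,\|u\| .
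$$

So $I_nU_k$ has dimension $k$ for large $n$, and the min-max principle gives $\lambda_k\le\lambda_k^{(n)}\le(1+c\varepsilon_n)\lambda_k$. ∎

**Proof of Lemma 3.3.2.** Let $c_{\eta,d}$ be a constant for the elementwise inverse inequality $\|\nabla_ns\|^2\le c_{\eta,d}\|s\|^2$. Let $T$ be the right-hand side in the statement, and fix $\varepsilon>0$.

*Local estimate.* For $y^0\in Q$, choose a relatively open neighbourhood $U$ on which $A$ and $m$ vary by at most $\varepsilon$, and whose closure meets only the faces containing $y^0$. Let $s\in\mathcal S_n$ be a combination of B-splines supported in $U$.

Fix the variables $y_i$ for which $y_i^0\in\{0,1\}$. In the other variables, $s$ is a finite combination of translates of a scaled cardinal B-spline. After scaling, its Fourier transform in these variables is a $2\pi$-periodic function times $\prod_i\hat B(\xi_i)$.

Apply Plancherel's theorem, sum over the periods using (3.3), and integrate over the fixed variables. This gives

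$$
\int_Q\nabla_ns^T\,\Pi_{y^0}A(y^0)\Pi_{y^0}\,\nabla_ns\le\max_\theta\omega(y^0,\Pi_{y^0}\theta)\,\|s\|^2\le(\max\omega)\|s\|^2 .
$$

The inverse inequality controls the contribution of $A(y)-\Pi_{y^0}A(y^0)\Pi_{y^0}$. Hence $\mathcal R_n(s)\le T+c\varepsilon$, with $c$ independent of $y^0$, $\varepsilon$ and $n$.

*Localization.* Cover $Q$ by finitely many such sets $U_l$. Choose smooth functions $\chi_l$ with compact support in $U_l$ and $\sum_l\chi_l^2=1$ on $Q$. Let $B_k$ be the B-spline basis of $\mathcal S_n$, and pick a point $y_k$ in the support of each $B_k$. For $s=\sum_ka_kB_k$, put

$$
s_l=\sum_k\chi_l(y_k)\,a_kB_k .
$$

For large $n$, the local estimate applies to every $s_l$. Furthermore,

$$
\chi_ls-s_l=\sum_k\big(\chi_l-\chi_l(y_k)\big)a_kB_k,\qquad \chi_l\nabla_ns-\nabla_ns_l=\sum_k\big(\chi_l-\chi_l(y_k)\big)a_k\nabla_nB_k .
$$

The functions $B_k$ and $\nabla_nB_k$ are uniformly bounded. Their supports have diameter $O(1/n)$ and bounded overlap. The $L^2$ stability of the B-spline basis [17] gives $n^{-d}\sum_ka_k^2\le c\|s\|^2$. So both differences have norm $O(1/n)\|s\|$, uniformly in $s$.

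Summing the local estimates over $l$ gives $\mathcal R_n(s)\le T+c\varepsilon+O(1/n)$ for all nonzero $s\in\mathcal S_n$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎
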